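# The global complexity of Scholtes' relaxation for optimal control problems with affine terminal complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the global solution of optimal control problems with linear dynamics, convex costs, and affine terminal complementarity constraints. Suppose that there are $m$ inputs, that the complementarity functions are normalized, and that the horizon, the system matrices, and the control energy obey fixed bounds. We show that, as $\theta\to0$, it suffices to solve $\theta^{-O(m)}$ convex problems to find a point which is feasible for Scholtes' relaxation with parameter $2\theta$ and at least as good as the global minimizers for the parameter $\theta$. If the point only has to compete with the minimizers of the unrelaxed problem, standard branch-and-bound needs just $\theta^{-O(m/\ln\ln(1/\theta))}$ convex problems. Neither bound depends on the state dimension or on the number of complementarity constraints, although the exact problem is NP-hard for $m=1$. For a linear-quadratic subclass, the bounds hold for the running time up to a factor polynomial in the input size, and the order of both exponents is optimal under the exponential time hypothesis. Under the same hypothesis, no polynomial bound exists for quadratic complementarity functions.

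**Keywords** Complementarity-constrained programming · Computational complexity · Global optimization · Optimal control · Relaxation

**Mathematics Subject Classification** 49M20 · 90C26 · 90C33 · 90C60

## 1 Introduction

Let $T>0$ and $I:=(0,T)$. This paper deals with the global solution of the problem

$$\begin{aligned} J(x,u)&\to\min_{x,u}\\ \dot x(t)&=\mathbf Ax(t)+\mathbf Bu(t)\quad\text{a.e. on }I,\qquad x(0)=0,\\ g_i(x(T))&\le0,\qquad i=1,\dots,l,\\ 0\le G_j(x(T))&\perp H_j(x(T))\ge0,\qquad j=1,\dots,k,\end{aligned}\tag{OCTCC}$$

where $x\in H^1(I)^n$, $u\in L^2(I)^m$, and

$$J(x,u):=f(x(T))+\tfrac12\|x-\mathbf x_{\rm d}\|^2_{L^2(I)^n}+\tfrac\sigma2\|u-\mathbf u_{\rm d}\|^2_{L^2(I)^m}.$$

The model is due to Benita and Mehlitz [6]. For $\theta\ge0$, Scholtes' relaxation [20] replaces its last line by

$$G_j(x(T))\ge0,\quad H_j(x(T))\ge0,\quad G_j(x(T))H_j(x(T))\le\theta,\qquad j=1,\dots,k.$$

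We call the feasible points of the resulting problem *$\theta$-feasible* and denote its optimal value by $\operatorname{val}(\theta)$. The choice $\theta=0$ gives (OCTCC).

Let $\mathcal F$ be the family of the $2k$ functions $G_j,H_j$. Our standing assumptions read as follows.

**Assumption 1.1** The functions $f,g_1,\dots,g_l\colon\mathbb R^n\to\mathbb R$ are convex, $f$ is bounded below, and all $F\in\mathcal F$ are affine. We have $\sigma>0$, the targets $\mathbf x_{\rm d},\mathbf u_{\rm d}$ are square integrable, and (OCTCC) is feasible. A number $R>0$ with

$$R\ge\|\mathbf u_{\rm d}\|_{L^2(I)^m}+\sqrt{2(\operatorname{val}(0)-\inf f)/\sigma}$$

is fixed, and $\mathcal R\subset\mathbb R^n$ is the set of terminal states reached by controls of norm at most $R$. Every $F\in\mathcal F$ is normalized so that $|\nabla F|\le1$, and $F\le1/2$ on $\mathcal R$.

By the choice of $R$, the inequality $J(x,u)\le\operatorname{val}(0)$ forces $\|u\|_{L^2(I)^m}\le R$. Given $K>0$, we call the data

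- *$K$-bounded* if $T\|\mathbf A\|\le K$ and $R\sqrt T\|\mathbf B\|\le K$,
- *$K$-dissipative* if $\mathbf A$ is symmetric and negative semidefinite (of arbitrary norm) and $R\sqrt T\|\mathbf B\|\le K$.

The normalization of $\mathcal F$ fixes the unit in which $\theta$ is measured. In both cases, affine functions with $|F(0)|,|\nabla F|\le K$ become normalized after division by a constant depending only on $K$.

In [7, Theorem 3.1], Benita and Mehlitz proved that global minimizers of the relaxed problems converge strongly, along a subsequence, to a global minimizer of (OCTCC). Since the relaxed problems are nonconvex, they expected such minimizers to be computable only for simple terminal constraints, and they went on to study Karush–Kuhn–Tucker points. Luo and Chen [16] obtained convergence of global solutions for a stochastic version of the model, again with global solutions of the approximating problems as the starting point. The finite-dimensional theory of the relaxation is mostly local [9,15,20], as are recent methods for B-stationary points [11]. Global methods for affine complementarity constraints [4,10,21] search through the $2^k$ convex branches of the feasible set, and their a priori bounds are exponential in the size of the problem.

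This leaves the question of what it costs to solve the relaxed problems globally. To state our answer, put

$$\Lambda:=\ln(1/\theta),\qquad \omega:=\frac{\Lambda}{\ln\Lambda},\qquad Q:=\frac{\Lambda}{\ln\kappa},\tag{1}$$

where $\kappa>1$ is a factor by which the computed point may exceed the relaxation parameter. Under Assumption 1.1, for $K$-bounded data and $\theta$ small in terms of $K$ and $m$, we prove the following bounds in Corollary 3.1.

| The computed point is | Its cost is at most | Convex problems solved |
|---|---|---|
| $\theta$-feasible | $\operatorname{val}(0)$ | $2^{O(m\omega)}=\theta^{-O(m/\ln\ln(1/\theta))}$ |
| $2\theta$-feasible | $\operatorname{val}(\theta)$ | $\theta^{-O(m)}$ |
| $\kappa\theta$-feasible, $1+\theta\le\kappa\le\theta^{-1/2}$ | $\operatorname{val}(\theta)$ | $Q^{O(m\omega)}$ |

The implied constants are absolute. In particular, **the bounds do not depend on $n$, $k$, or $l$**, and no constraint qualification is needed. For $K$-dissipative data we obtain quasi-polynomial bounds. For a linear-quadratic subclass, Theorem 4.1 turns the table into bounds on the running time. It also shows that the order of each exponent is optimal under the exponential time hypothesis, in the last row for regularly varying choices of $\kappa\in[1+\theta^{1/4},\theta^{-1/4}]$ in the sense of Sect. 4.1. The exact problem is NP-hard even for $m=1$. Thus, for few inputs, Scholtes' relaxation changes the computational complexity of the problem.

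One ingredient is well known: controllability Gramians of systems with few inputs often have rapidly decaying eigenvalues [2,19]. For $K$-bounded data, $\mathcal R$ is close to a subspace of dimension $d=O(m\omega)$. This alone does not give a polynomial bound. Enumerating a net, as in the approximate-rank method of [1], costs $\theta^{-O(d)}$. Enumerating the cells of a hyperplane arrangement, cf. [5], costs $k^{O(d)}$. The geometric grids of [17,18] have an exponent which grows with the number of gridded functions, here $2k$.

Our main tool is Theorem 3.2. It states that a $d$-dimensional affine section of Scholtes' set is covered by $(2dQ)^{O(d)}$ boxes contained in the slightly more relaxed set, however many complementarity constraints there are. We borrow two devices for the upper bounds: the comparison of a triangular determinant with approximation numbers, from the analysis of greedy algorithms [8], and barycentric spanners [3].

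Sect. 2 contains the estimates for the reachable set. The algorithms and upper bounds are presented in Sect. 3. Sect. 4 treats running times and lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$-norms and operator norms. Inequalities between vectors are understood componentwise. The abbreviations (1) are used throughout.

Let $\overline{\mathtt S}\colon L^2(I)^m\to L^2(I)^n$ be the control-to-state operator, and let

$$\mathtt S_Tu:=\int_0^Te^{t\mathbf A}\mathbf Bu(T-t)\,\mathrm dt$$

be the terminal state. The singular values of $\mathtt S_T$ are $s_1\ge\dots\ge s_n$, and we put $s_i:=0$ for $i>n$. Recall that $Rs_{d+1}$ is the smallest $\eta$ for which $\mathcal R$ lies within distance $\eta$ of a subspace of dimension at most $d$. We define the *effective dimension*

$$d(\theta):=\min\{d\ge1\mid Rs_{d+1}\le\theta^3\}.$$

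For $K$-bounded or $K$-dissipative data, we have $Rs_1\le Ke^K$.

**Lemma 2.1** *The following statements hold for all $\theta>0$ below a threshold depending only on $K$.*

1. *For $K$-bounded data and $q\ge\lfloor4\omega\rfloor$, the set $\mathcal R$ lies within distance $\theta^3$ of the range of $[\mathbf B\ \ \mathbf{AB}\ \dots\ \mathbf A^{q-1}\mathbf B]$. In particular, $d(\theta)\le4m\omega$.*
2. *For $K$-dissipative data, $d(\theta)\le50m\Lambda^2$.*

***Proof*** 1. Truncating the exponential series after $q$ terms shows that the distance is at most $Ke^KK^q/q!$. For $q=\lfloor4\omega\rfloor$, Stirling's formula gives $\ln(q!/K^q)=(4+o(1))\Lambda$. Increasing $q$ only enlarges the subspace.

2. Let $q\ge1$. On each interval $[2^{-i}T,2^{1-i}T]$, $i=1,\dots,2q$, replace $e^{t\mathbf A}$ by its Taylor polynomial of degree $q-1$ at the midpoint $t_0$. The spectral theorem gives $\|\mathbf A^pe^{t_0\mathbf A}\|/p!\le t_0^{-p}$. Since $|t-t_0|\le t_0/3$, the error is at most $\sum_{p\ge q}3^{-p}\le2^{-q}$. On $[0,4^{-q}T]$, replace $e^{t\mathbf A}$ by zero.

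The resulting operator has rank at most $2mq^2$ and differs from $\mathtt S_T$ by at most $2^{1-q}\sqrt T\|\mathbf B\|$. For $q=\lfloor5\Lambda\rfloor$ and small $\theta$, we have $2^{1-q}K\le\theta^3$. □

The next estimate will provide lower bounds for $s_n$ in Sect. 4.

**Lemma 2.2** *Every coefficient of a real polynomial $\psi$ of degree less than $q$ has modulus at most $q8^q\|\psi\|_{L^2(0,1)}$.*

***Proof*** The orthonormal Legendre polynomial of degree $p$ on $(0,1)$ has the coefficients $\pm\sqrt{2p+1}\binom pi\binom{p+i}i$, $0\le i\le p$. Their moduli are at most $\sqrt{2p+1}\,8^p$. Expand $\psi$ in this basis and use the Cauchy–Schwarz inequality together with $\sum_{p<q}(2p+1)=q^2$. □

The reduced objective is continuous and $\sigma$-strongly convex in $u$, and $\mathtt S_T$ has finite rank. Hence every feasible problem below attains its infimum, and the convex ones have unique minimizers.

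## 3 Global solution of the relaxed problems

### 3.1 Branch-and-bound with Scholtes' tolerance

For $\mathcal Z\subset\mathcal F$, let $\mathrm P(\mathcal Z)$ be the convex problem obtained from (OCTCC) by replacing the complementarity constraints with

$$F(x(T))\ge0\quad(F\in\mathcal F),\qquad F(x(T))=0\quad(F\in\mathcal Z).$$

The following method is classical complementarity branching, cf. [4], with best-first search. It does not use the number $R$.

**Algorithm 1**

1. Solve $\mathrm P(\varnothing)$ and create a list containing $\varnothing$.
2. Remove from the list a set $\mathcal Z$ for which $\mathrm P(\mathcal Z)$ has the smallest optimal value. If its minimizer $(x,u)$ is $\theta$-feasible, return it.
3. Choose any $j$ with $G_j(x(T))H_j(x(T))>\theta$. Solve $\mathrm P(\mathcal Z\cup\{G_j\})$ and $\mathrm P(\mathcal Z\cup\{H_j\})$, add the sets belonging to feasible problems to the list, and go to Step 2.

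**Theorem 3.1** *Let Assumption 1.1 hold, and let $\theta>0$ satisfy $\theta Rs_1\le1$. Then Algorithm 1 solves fewer than $2^{2d(\theta)+1}$ convex problems and returns a $\theta$-feasible point with $J(x,u)\le\operatorname{val}(0)$.*

***Proof*** Whenever Step 2 begins, each feasible point of (OCTCC) is feasible for a problem on the list. So the list is nonempty, and the selected problem has value at most $\operatorname{val}(0)$. In particular, its optimal terminal state lies in $\mathcal R$.

Suppose that a set $\{F_1,\dots,F_N\}$, $N\ge1$, is selected, with its elements numbered in the order of insertion. For $i=0,\dots,N$, let $u_i$ be the optimal control of $\mathrm P(\{F_1,\dots,F_i\})$ and put $z_i:=\mathtt S_Tu_i$. These problems are convex and have nested feasible sets. By strong convexity, the optimal value increases by at least $\frac\sigma2\|u_i-u_{i-1}\|^2$ in the $i$-th step. Therefore

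$$\sum_{i=1}^N\|u_i-u_{i-1}\|^2\le R^2.\tag2$$

Consider the $N\times N$ matrix

$$\mathbf M_{ii'}:=F_i(z_{i'-1})-F_i(z_{i'})=\nabla F_i^\top\mathtt S_T(u_{i'-1}-u_{i'}).$$

Since $F_i(z_{i'})=0$ for $i'\ge i$, it is lower triangular with diagonal entries $F_i(z_{i-1})$. These exceed $2\theta$, because the corresponding product exceeds $\theta$ and its other factor is at most $1/2$.

As $\mathbf M$ is nonsingular, both the gradients $\nabla F_i$ and the differences $u_{i-1}-u_i$ are linearly independent. Express each family in an orthonormal basis of its span. The compression of $\mathtt S_T$ to these bases has determinant of modulus at most $s_1\cdots s_N$. Hadamard's inequality, $|\nabla F_i|\le1$, and (2) now give

$$(2\theta)^N<\det\mathbf M\le s_1\cdots s_N\,(R^2/N)^{N/2}.$$

Put $d:=d(\theta)$. If $N\ge2d$, then

$$2\theta<R(s_1\cdots s_N)^{1/N}\le(Rs_1\cdot Rs_{d+1})^{1/2}\le\theta,$$

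which is impossible. So only sets with fewer than $2d$ elements are selected, and the problems solved form a binary tree of depth at most $2d$. □

### 3.2 Covering Scholtes' set by boxes

Algorithm 1 relies on the fact that each branching imposes an equation. To compete with $\operatorname{val}(\theta)$, we have to follow the hyperbolas $G_jH_j=\theta$ through all scales. Define

$$Z(\theta):=\{(v,w)\in[0,1]^k\times[0,1]^k\mid v_jw_j\le\theta,\ j=1,\dots,k\}.$$

**Theorem 3.2** *Let $d\ge1$, let $E\subset\mathbb R^{2k}$ be an affine subspace of dimension at most $d$, and let $0<\theta\le1/e$ and $1<\kappa\le1/\theta$. There is a set $\mathcal C\subset Z(\kappa\theta)$ with*

$$E\cap Z(\theta)\subset\bigcup_{c\in\mathcal C}\{y\mid0\le y\le c\},\qquad|\mathcal C|\le(2dQ)^{52d}.$$

*If $\kappa\ge\Delta_*:=(12(d+1))^8$, then $|\mathcal C|\le(2Q)^{12d}$. For rational data, $\mathcal C$ can be computed in a time bounded by the respective estimate for $|\mathcal C|$ times a polynomial in $d$ and the encoding length.*

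***Proof*** We may assume $E\cap[0,1]^{2k}\ne\varnothing$. For a nonempty polytope $P\subset E\cap[0,1]^{2k}$, put

$$a_j(P):=\max_Pv_j,\qquad b_j(P):=\max_Pw_j,\qquad\Delta(P):=\frac1\theta\max_ja_j(P)b_j(P).$$

These quantities are monotone in $P$. The *corner* $(a(P),b(P))$ dominates all points of $P$, and it belongs to $Z(\kappa\theta)$ if $\Delta(P)\le\kappa$. Thus it suffices to cover $E\cap Z(\theta)$ by polytopes with $\Delta(P)\le\kappa$.

*Step 1: Splitting.* We build a binary tree with root $E\cap[0,1]^{2k}$. A node $P$ is split if $\Delta(P)>\max\{\kappa,\Delta_*\}$. In that case, choose an index $j$ attaining the maximum in $\Delta(P)$, and let $t$ be the integer power of two with

$$t\le a_j(P)\Delta(P)^{-1/2}<2t.$$

The children of $P$ are the nonempty sets among

$$P\cap\{v_j\le t\},\qquad P\cap\{w_j\le\theta/t\}.$$

They cover $P\cap Z(\theta)$. From $\theta=a_j(P)b_j(P)/\Delta(P)$, we get $\theta/t\le2b_j(P)\Delta(P)^{-1/2}$. Hence, for either child $P'$, the newly bounded coordinate $F\in\{v_j,w_j\}$ satisfies

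$$\max_{P'}F\le2\Delta(P)^{-1/2}\max_PF.\tag3$$

*Step 2: The number $\ln\Delta$ is halved within $N:=6(d+1)$ splits.* Let $P_1\supset\dots\supset P_N$ be consecutive nodes on a branch, all of which are split. Put $\Delta:=\Delta(P_1)$. We claim that $\Delta(P_N)<\Delta^{1/2}$.

Suppose otherwise, so that $\Delta(P_i)\ge\Delta^{1/2}$ for all $i$. Let $j_i$ be the index chosen at $P_i$, and let $F_i$ be the coordinate bounded in passing to $P_{i+1}$. For $i=N$, take either coordinate of the pair $j_N$. Choose a maximizer $y_i$ of $F_i$ on $P_i$, note that $F_i(y_i)>0$, and define

$$\mathbf M_{ii'}:=F_i(y_{i'})/F_i(y_i),\qquad i,i'=1,\dots,N.$$

This matrix is nonnegative and has unit diagonal. Its rank is at most $d+1$, since all $y_{i'}$ lie in $E$. By (3),

$$\mathbf M_{ii'}\le2\Delta^{-1/4}\qquad(i'>i).$$

Both $a_{j_i}$ and $b_{j_i}$ are nonincreasing along the branch, so every entry satisfies

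$$\mathbf M_{ii'}\le\frac{\max_{P_1}F_i}{\max_{P_i}F_i}\le\frac{a_{j_i}(P_1)b_{j_i}(P_1)}{a_{j_i}(P_i)b_{j_i}(P_i)}\le\frac{\Delta}{\Delta(P_i)}\le\Delta^{1/2}.$$

Let $\mathbf L$ be the lower triangular part of $\mathbf M$, including the diagonal. Then $\|\mathbf L\|\le N\Delta^{1/2}$ and $\|\mathbf L-\mathbf M\|\le2N\Delta^{-1/4}$. By the rank bound, all but the $d+1$ largest singular values of $\mathbf L$ are at most $2N\Delta^{-1/4}$. Since $\Delta>\Delta_*=(2N)^8$, we obtain

$$1=\det\mathbf L\le\big(N\Delta^{1/2}\big)^{d+1}\big(2N\Delta^{-1/4}\big)^{5(d+1)}\le\left(\frac{(2N)^8}{\Delta}\right)^{3(d+1)/4}<1.$$

This contradiction proves the claim.

At the root we have $\Delta\le1/\theta$. Thus a node of depth $iN$ satisfies $\Delta(P)\le\theta^{-2^{-i}}$. For $i=\lceil\log_2Q\rceil$, this is at most $\theta^{-1/Q}=\kappa$. So the tree has depth at most $N\lceil\log_2Q\rceil$ and at most $(2Q)^{12d}$ leaves. If $\kappa\ge\Delta_*$, the corners of the leaves form the desired set.

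*Step 3: Leaves with $\kappa<\Delta(P)\le\Delta_*$.* For each coordinate $F$ with $\alpha_F:=\max_PF>0$, restrict the linear functional $F/\alpha_F$ to the direction space of $E$. Among these restrictions, choose a basis of their span in which each of them has coefficients in $[-2,2]$. A basis whose determinant has maximal modulus has this property, by Cramer's rule. Let $F_1,\dots,F_{d'}$, $d'\le d$, be the corresponding coordinates. Put

$$\varepsilon:=\min\{1,\kappa-1\},\qquad h:=\lceil6d\Delta_*/\varepsilon\rceil,\qquad\delta:=2d/h.$$

Dividing the range $[0,\alpha_{F_i}]$ of each $F_i$ into $h$ equal closed intervals cuts $P$ into at most $h^d$ cells. On each cell, every coordinate $F$ varies by at most $\delta\alpha_F$. If a cell $P'$ contains a point $(v,w)\in Z(\theta)$, then for all $j$,

$$a_j(P')b_j(P')\le\big(v_j+\delta a_j(P)\big)\big(w_j+\delta b_j(P)\big)\le\theta+3\delta\Delta_*\theta\le\kappa\theta.$$

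We may therefore keep the nonempty cells with $\Delta(P')\le\kappa$ and discard the others.

Since $\Lambda\ge1$ and $Q\ge1$, we have $\varepsilon\ge\min\{1,\ln\kappa\}\ge1/Q$. Hence $h\le7d(24d)^8Q\le(2dQ)^{40}$. Altogether, there are at most $(2Q)^{12d}h^d\le(2dQ)^{52d}$ polytopes.

*Step 4: Running time.* Each corner is found by $2k$ linear programs. At a split node, $a_j(P)>\theta$ and $b_j(P)\le1$, so $a_j(P)\Delta(P)^{-1/2}=(\theta a_j(P)/b_j(P))^{1/2}\ge\theta$. Thus $t$ is a power of two in $[\theta/2,1]$, and it can be found by comparing squares. It follows that all nodes and cells have descriptions of polynomial length.

The basis in Step 3 is found as in [3]. Start with any basis, and perform an exchange whenever some coefficient has modulus greater than two. Each exchange more than doubles the modulus of the determinant, taken in fixed rational coordinates. All these determinants have polynomial encoding length, so there are polynomially many exchanges. □

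### 3.3 Consequences for the control problem

For $(a,b)\in\mathbb R^k\times\mathbb R^k$, let $\mathrm P(a,b)$ be the convex problem obtained from (OCTCC) by replacing the complementarity constraints with

$$0\le G_j(x(T))\le a_j,\qquad0\le H_j(x(T))\le b_j,\qquad j=1,\dots,k.$$

We write $\Phi:=(G_1,\dots,G_k,H_1,\dots,H_k)$, and $\mathbf 1$ is the vector of ones.

**Algorithm 2**

1. Choose $d\ge1$ and a subspace $V\subset\mathbb R^n$ of dimension at most $d$ such that $\mathcal R$ lies within distance $\theta^3$ of $V$. The choice $d=d(\theta)$ is possible.
2. Compute the set $\mathcal C$ of Theorem 3.2 for $E:=\Phi(V)+\theta^3\mathbf 1$ and the parameters $\tilde\theta:=\theta+3\theta^3$ and $\tilde\kappa:=\kappa\theta/\tilde\theta$.
3. Solve $\mathrm P(a,b)$ for all $(a,b)\in\mathcal C$ and return the best point found.

**Theorem 3.3** *Let Assumption 1.1 hold, let $0<\theta\le1/8$, and let $1+\theta\le\kappa\le\theta^{-1/2}$. Then Algorithm 2 solves at most $(4dQ)^{52d}$ convex control problems and returns a $\kappa\theta$-feasible point with $J(x,u)\le\operatorname{val}(\theta)$. If $d\le\Lambda^3$, the number of these problems is at most $Q^{Cd}$ with an absolute constant $C$.*

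***Proof*** For $\theta\le1/8$, we have $(1+3\theta^2)^2\le1+\theta\le\kappa$, so $\tilde\kappa\ge\sqrt\kappa$. Moreover, $\tilde\theta\le1/e$ and $\tilde\kappa\tilde\theta=\kappa\theta\le1$. Hence Theorem 3.2 applies, with $\ln(1/\tilde\theta)/\ln\tilde\kappa\le2Q$. This gives the first bound. Since $\mathcal C\subset Z(\kappa\theta)$, all feasible points of the problems in Step 3 are $\kappa\theta$-feasible.

Let $(\bar x,\bar u)$ be a global minimizer for the parameter $\theta$. As $\operatorname{val}(\theta)\le\operatorname{val}(0)$, the point $z:=\bar x(T)$ lies in $\mathcal R$. Choose $z'\in V$ with $|z-z'|\le\theta^3$ and put $y:=\Phi(z')+\theta^3\mathbf 1\in E$. The normalization gives

$$0\le\Phi(z)\le y\le\Phi(z)+2\theta^3\mathbf 1\le\mathbf 1,\qquad y_jy_{k+j}\le\theta+2\theta^3+4\theta^6\le\tilde\theta.$$

So $y\in E\cap Z(\tilde\theta)$, and $\Phi(z)\le y\le(a,b)$ for some $(a,b)\in\mathcal C$. Thus $(\bar x,\bar u)$ is feasible for $\mathrm P(a,b)$, which proves the estimate for $J$.

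Finally, let $d\le\Lambda^3$ and note that $Q\ge2$. If $\sqrt\kappa\ge\Delta_*$, then $|\mathcal C|\le(4Q)^{12d}\le Q^{36d}$. Otherwise $\ln\kappa\le16\ln(24\Lambda^3)$, and therefore

$$Q\ge\max\Big\{2,\frac{\Lambda}{16\ln(24\Lambda^3)}\Big\}\ge\Lambda^{c'}$$

with an absolute constant $c'>0$. In this case, $4dQ$ is bounded by an absolute power of $Q$. □

**Corollary 3.1** *There is an absolute constant $C$ such that the following holds under Assumption 1.1, for all $\theta>0$ below a threshold depending only on $K$ and $m$, and for all $\kappa\in[1+\theta,\theta^{-1/2}]$.*

1. *For $K$-bounded data, Algorithm 1 solves at most $2^{8m\omega+1}$ convex control problems, and Algorithm 2 with $d=d(\theta)$ solves at most $Q^{Cm\omega}$. If $\kappa\ge1+1/\Lambda$, the latter number is at most $\theta^{-3Cm}$.*
2. *For $K$-dissipative data, the corresponding bounds are $2^{100m\Lambda^2+1}$ and $Q^{Cm\Lambda^2}$.*

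***Proof*** For small $\theta$, we have $\theta Rs_1\le1$, and Lemma 2.1 gives $d(\theta)\le\Lambda^3$. Apply Theorems 3.1 and 3.3. If $\kappa\ge1+1/\Lambda$, then $Q\le2\Lambda^2\le\Lambda^3$, and so $Q^\omega\le\theta^{-3}$. □

The output of either algorithm can take the place of the exact global minimizers in [7, Theorem 3.1]. The first part of the next proof follows the argument given there.

**Proposition 3.1** *Let Assumption 1.1 hold, let $\theta_r\to0$, and let $(x^r,u^r)$ be $\theta_r$-feasible with $J(x^r,u^r)\le\operatorname{val}(0)$. Then every subsequence has a further subsequence which converges in $H^1(I)^n\times L^2(I)^m$ to a global minimizer of (OCTCC).*

*Moreover, form $\mathcal Z^r$ by taking from each pair $G_j,H_j$ a function with the smaller value at $x^r(T)$. For all large $r$, the problem $\mathrm P(\mathcal Z^r)$ is feasible and its minimizer solves (OCTCC) globally.*

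***Proof*** The controls are bounded by $R$. Along a weakly convergent subsequence, the states converge in $L^2(I)^n$ and at time $T$. The limit $(\bar x,\bar u)$ is feasible for (OCTCC), and

$$\operatorname{val}(0)\le J(\bar x,\bar u)\le\liminf J(x^r,u^r)\le\limsup J(x^r,u^r)\le\operatorname{val}(0).$$

So the limit is optimal and $\|u^r-\mathbf u_{\rm d}\|\to\|\bar u-\mathbf u_{\rm d}\|$, which gives strong convergence.

If the second assertion failed, it would fail along such a subsequence with $\mathcal Z^r=\mathcal Z$ constant. For $F\in\mathcal Z$, we have $0\le F(x^r(T))\le\sqrt{\theta_r}$. Hence the global minimizer $(\bar x,\bar u)$ is feasible for $\mathrm P(\mathcal Z)$. Since every feasible point of $\mathrm P(\mathcal Z)$ is feasible for (OCTCC), this is a contradiction. □

***Remark 3.1*** Controllability has not been used in this section. Closed convex constraints on $(x,u)$, such as control bounds or affine mixed constraints, can be added to (OCTCC) and to all subproblems without changing the proofs.

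## 4 Sharpness of the bounds

### 4.1 A linear-quadratic class

To compare upper and lower bounds in one model of computation, let $\mathcal P_m$ be the class of instances with $m$ inputs and rational data which satisfy Assumption 1.1 and the following conditions:

- $T=\sigma=R=1$, $\|\mathbf A\|,\|\mathbf B\|\le1$, $\mathbf x_{\rm d}=0$, and $\mathbf u_{\rm d}=0$;
- $(\mathbf A,\mathbf B)$ is controllable, $f$ is quadratic, and the functions $g_i$ are affine.

For rational $0\le\tau<\tau'$, *Task$(\tau,\tau')$* is to compute a rational number $\varphi$ with

$$\operatorname{val}(\tau')-\tau'\le\varphi\le\operatorname{val}(\tau)+\tau'.$$

We denote by $L$ the binary encoding length of the instance together with $\tau$ and $\tau'$. Running times count bit operations.

The *exponential time hypothesis* (ETH) [12] asserts that, for some $\delta_0>0$, no algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\delta_0\nu})$.

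Let $\theta_r:=2^{-8r}$. We call a rational sequence $\{\kappa_r\}$ *admissible* if it is computable in time polynomial in $r$ and if, for all large $r$, the associated numbers $Q_r$ from (1) satisfy

$$1+\theta_r^{1/4}\le\kappa_r\le\theta_r^{-1/4},\qquad Q_r\le Q_{r+1}\le Q_r^2.$$

Every rational constant $\kappa>1$ is admissible, and so are both endpoints of this range.

**Theorem 4.1** *Let $m\ge1$. The constants $C$ and $c$ below do not depend on $m$.*

1. *There is $C>0$ such that, on $\mathcal P_m$ and for small $\theta$, Task$(0,\theta)$ can be solved in time $L^{O(1)}2^{Cm\omega}$, and Task$(\theta,\kappa\theta)$ can be solved in time $L^{O(1)}Q^{Cm\omega}$ whenever $1+\theta\le\kappa\le\theta^{-1/2}$.*
2. *Under ETH, there is $c>0$ such that no algorithm solves Task$(0,\theta)$ on $\mathcal P_m$ in time $L^{O(1)}2^{cm\omega}$, and none solves Task$(\theta,\kappa\theta)$ in time $L^{O(1)}Q^{cm\omega}$. This remains true if $(\theta,\kappa)$ is restricted to $(\theta_r,\kappa_r)$ for any admissible sequence.*
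3. *Task$(0,\theta)$, with $\theta$ given in binary, is NP-hard on $\mathcal P_1$. In particular, it is NP-hard to compute $\operatorname{val}(0)$ to a prescribed number of digits.*

***Proof of statement 1*** Use Algorithm 2 with the rational subspace from Lemma 2.1, statement 1, and an integer $q\in[4\omega,5\omega]$. By Theorem 3.2 and the proof of Theorem 3.3, the set $\mathcal C$ is computed within the asserted time. It remains to solve the convex problems.

Define the symmetric matrix $\mathbf W$ by

$$z^\top\mathbf Wz=\min\{\|\overline{\mathtt S}u\|^2+\|u\|^2\mid\mathtt S_Tu=z\}.\tag4$$

Then $\mathrm P(a,b)$ amounts to minimizing $f(z)+\frac12z^\top\mathbf Wz$ over a rational polyhedron. Since $s_1\le e$, all eigenvalues of $\mathbf W$ are at least $e^{-2}$. We show that $\mathbf W$ can be approximated in polynomial time.

First, $s_n\ge2^{-L^{O(1)}}$. To see this, let $|\zeta|=1$. The Kalman matrix has full row rank and polynomial encoding length. Hence some component of $t\mapsto\mathbf B^\top e^{t\mathbf A^\top}\zeta$ has a Taylor coefficient of order less than $n$ with modulus at least $\varepsilon_0=2^{-L^{O(1)}}$. Truncating the series after $p\ge n$ terms and applying Lemma 2.2 gives

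$$\|\mathtt S_T^\star\zeta\|\ge\frac{\varepsilon_0}{p8^p}-\frac e{p!}.$$

For a suitable $p=O(n+\ln(1/\varepsilon_0))$, the second term is at most half the first.

Next, the minimizer in (4) satisfies $u+\overline{\mathtt S}^\star x+\mathtt S_T^\star\zeta=0$ for a multiplier $\zeta$. Equivalently, $u=-\mathbf B^\top\pi$, where

$$\dot x=\mathbf Ax-\mathbf{BB}^\top\pi,\qquad\dot\pi=-x-\mathbf A^\top\pi,\qquad x(0)=0,\quad\pi(1)=\zeta.$$

Thus $z=\mathbf X\pi(0)$ and $\zeta=\mathbf Y\pi(0)$, where $\mathbf X$ and $\mathbf Y$ are blocks of the exponential of a rational matrix of norm at most two. Since $z$ is arbitrary, $\mathbf X$ is invertible. Integrating $\frac{\mathrm d}{\mathrm dt}\pi^\top x=-|x|^2-|u|^2$ shows that $\mathbf W$ is the symmetric part of $-\mathbf{YX}^{-1}$.

Comparison with the control of least norm gives $\|x\|+\|u\|=O(|z|/s_n)$. The multiplier equation and the adjoint equation then give $|\zeta|+|\pi(0)|=O(|z|/s_n^2)$. Hence $\|\mathbf X^{-1}\|\le2^{L^{O(1)}}$. Polynomially many terms of the exponential series therefore yield a rational symmetric matrix $\widetilde{\mathbf W}$ with $\|\widetilde{\mathbf W}-\mathbf W\|\le\tau'/8$, where $\tau'=\kappa\theta$.

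The quadratic forms of $\mathbf W$ and $\widetilde{\mathbf W}$ agree up to the relative error $\tau'$. Rational convex quadratic programs can be solved exactly in polynomial time [14]. Replacing $\mathbf W$ by $\widetilde{\mathbf W}$ changes the best value over all boxes by at most $\tau'(\operatorname{val}(0)-\inf f)\le\tau'/2$. This solves Task$(\theta,\kappa\theta)$.

Finally, every solution of Task$(\theta^2,\theta)$ solves Task$(0,\theta)$. For the former task, $Q=2$ and $\omega$ is at most doubled. □

### 4.2 Separated points on a hyperbola

We encode groups of Boolean variables by points on convex curves in orthogonal planes. This device is familiar from parameterized computational geometry, see e.g. [13]. Here the curves are Scholtes' hyperbolas, and the encoding has to survive an increase of the relaxation parameter.

For $0\le\tau<\tau''$, we call points $\xi_i=(v_i,w_i)$, $i=1,\dots,M$, *$(\tau,\tau'')$-separated* if

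$$v_iw_i=\tau,\qquad v_iw_{i'}+v_{i'}w_i\ge2\tau+8(\tau''-\tau)\quad(i\ne i').$$

**Lemma 4.1** *Let $(v,w)$ lie in the convex hull of $(\tau,\tau'')$-separated points, and let $vw\le\tau''$. Then there is an index $i$ such that $\xi_i$ has weight at least $3/4$ in every representation of $(v,w)$ as a convex combination of these points.*

***Proof*** For a representation with weights $\lambda_i$, we have

$$\tau''\ge vw\ge\tau+8(\tau''-\tau)\sum_{i<i'}\lambda_i\lambda_{i'}=\tau+4(\tau''-\tau)\Big(1-\sum_i\lambda_i^2\Big).$$

Hence $\max_i\lambda_i\ge\sum_i\lambda_i^2\ge3/4$. If two representations had their largest weights at different indices, their average would be a representation with all weights at most $5/8$. This is impossible. □

From now on, let $\theta=2^{-8r}$ and $\rho:=2^{-r}$. We treat two cases together:

- **(E)** $(\tau,\tau',\tau''):=(0,\theta,2\theta)$. In this case we put $Q:=2$.
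- **(R)** $(\tau,\tau',\tau''):=(\theta,\kappa\theta,\kappa^2\theta)$ with rational $\kappa\in[1+\theta^{1/4},\theta^{-1/4}]$. Here $Q\ge4$.

In both cases,

$$\tau'\le\theta^{3/4},\qquad\tau''\ge(1+\theta^{1/4})\tau'.\tag5$$

**Lemma 4.2** *For $r\ge2$, the square $[0,\rho]^2$ contains $M=2^\beta$ rational $(\tau,\tau'')$-separated points, where $\beta\ge1$ is an integer with $\frac1{24}\log_2Q\le\beta\le\log_2Q$. They can be computed in time polynomial in $r$, $Q$, and the encoding length of $\kappa$.*

***Proof*** In case (E), take $(\rho,0)$ and $(0,\rho)$, noting that $\rho^2\ge16\theta$.

In case (R), put $\chi:=\kappa^2$. If $\chi\ge2$, let $\gamma:=8\chi$. Otherwise, choose a rational $\gamma$ with $O(r)$ bits and $9\sqrt{\chi-1}\le\gamma-1\le10\sqrt{\chi-1}$. In either case,

$$\gamma+\gamma^{-1}\ge2+8(\chi-1),\qquad\chi\le\gamma\le\theta^{-3/4}.$$

The points

$$(\rho\gamma^{1-i},\ \theta\rho^{-1}\gamma^{i-1}),\qquad1\le i\le M_0:=1+\Big\lfloor\frac{3\Lambda}{4\ln\gamma}\Big\rfloor,$$

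therefore lie in $[0,\rho]^2$ and are separated, and $2\le M_0\le1+3Q/8\le Q$.

We have $\ln\gamma\le4\ln\chi$ if $\chi\ge2$, and $\ln\gamma\le15\sqrt{\ln\chi}$ otherwise. Since $\Lambda/\ln\chi=Q/2$, both estimates give $M_0\ge\sqrt{Q/2}/20\ge\sqrt Q/29$. Distinguishing $Q\le2^{12}$ from $Q>2^{12}$, we find

$$M_0\ge\max\{2,\sqrt Q/29\}\ge Q^{1/12}.$$

Take $\beta:=\lfloor\log_2M_0\rfloor\ge\frac12\log_2M_0$ and keep $2^\beta$ of the points. □

### 4.3 The lower bounds

***Proof of statements 2 and 3 of Theorem 4.1*** Fix $m$. Throughout, $r\ge r_0$ with $r_0$ sufficiently large.

*Step 1: The dynamics.* Let $q$ be the largest integer with $q^{64q}\le1/\theta$. Then $\lfloor\omega/64\rfloor\le q\le\Lambda$. Take $m$ independent copies of the integrator chain

$$\dot x_1=u/8,\qquad\dot x_{i+1}=x_i\quad(i=1,\dots,q-1).$$

This system is controllable, with $n=mq$, $\|\mathbf A\|\le1$, $\|\mathbf B\|=1/8$, and $s_1\le e/8$. For a single chain,

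$$(\mathtt S_T^\star\zeta)(1-t)=\frac18\sum_{i=0}^{q-1}\zeta_{i+1}\frac{t^i}{i!}.$$

Lemma 2.2 thus gives

$$s_n\ge\big(8^{q+1}q^{3/2}q!\big)^{-1}\ge q^{-2q}\ge\theta^{1/32}=\rho^{1/4}.\tag6$$

Put $k:=\lfloor(n+1)/2\rfloor$. We split the terminal state $z$ into one coordinate $z_0$, blocks $y_1,\dots,y_{k-1}\in\mathbb R^2$, and at most one unused coordinate. With $\beta$ from Lemma 4.2 and an absolute constant $c_0>0$, we have

$$\nu_r:=(k-1)\beta\ge c_0\,m\omega\log_2Q.\tag7$$

*Step 2: The constraints.* Consider a 3-SAT formula with at most $\nu_r$ variables. After adding dummy variables, divide the variables into $k-1$ groups of size $\beta$. Identify the truth assignments of each group with the points $\xi_1,\dots,\xi_M$ of Lemma 4.2. Let $X$ be the polytope of all $y=(y_1,\dots,y_{k-1})$ with the following properties:

- Every $y_j$ lies in $\operatorname{conv}\{\xi_1,\dots,\xi_M\}$.
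- For each clause, the tuple of the at most three blocks concerned lies in the convex hull of those tuples of points which satisfy the clause.

These are convex hulls of at most $M^3$ points in dimension at most six. So a description $X=\{y\mid\mathbf Dy\le\mathbf h\}$ can be computed in time polynomial in the sizes of the formula and of the point set. We use the terminal data

$$f(z):=\tfrac12(1-z_0)^2,\qquad g(z):=\mathbf Dy-(z_0/\rho)\mathbf h,$$

$$(G_j,H_j)(z):=y_j\quad(j<k),\qquad(G_k,H_k)(z):=(z_0,\rho-z_0).$$

The zero control is feasible and has cost $1/2$, so $R=1$ is a valid choice. The normalization holds because $e/8+\rho\le1/2$. Hence the instance belongs to $\mathcal P_m$.

*Step 3: Satisfiable formulas.* Put $z_0=\rho$, let the blocks encode a satisfying assignment, and set the unused coordinate to zero. This terminal state satisfies the constraints for the parameter $\tau$, and $|z|\le\rho\sqrt n$. By (6), it is reached by a control of norm at most $\sqrt n\rho^{3/4}$. Since $\|\overline{\mathtt S}\|\le1$ and $n\le m\Lambda$, we get

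$$\operatorname{val}(\tau)\le\tfrac12(1-\rho)^2+n\rho^{3/2}\le\tfrac12-\tfrac\rho2.\tag8$$

*Step 4: Unsatisfiable formulas.* Consider any $\tau'$-feasible point, and put $\mu:=z_0/\rho\in[0,1]$. The last complementarity pair and (5) give $\mu(1-\mu)\le\theta^{1/2}$.

Suppose that $\mu\ge1/2$. Then $\mu\ge1-2\theta^{1/2}$, and so $\mu^{-2}\le1+\theta^{1/4}$. The point $y/\mu$ lies in $X$. By (5), the product of the two entries of each of its blocks is at most $\tau''$. Lemma 4.1 assigns one point $\xi_i$ to every block, and thus defines a truth assignment.

Fix a clause, and write the corresponding blocks of $y/\mu$ as a convex combination of satisfying tuples. In each block, the assigned point carries weight at least $3/4$. Hence the tuple of assigned points carries weight at least $1-3/4>0$, so it satisfies the clause. As the clause was arbitrary, the formula is satisfiable.

For an unsatisfiable formula, we therefore have $\mu<1/2$, and consequently $\mu\le2\theta^{1/2}$. From $J\ge f(z)\ge\frac12-z_0$, we obtain

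$$\operatorname{val}(\tau')\ge\tfrac12-\tfrac\rho8.\tag9$$

Since $2\tau'<3\rho/8$, the estimates (8) and (9) show that any solution of Task$(\tau,\tau')$ decides satisfiability.

*Step 5: Conclusion.* Given a formula with a large number $\nu$ of variables and $O(\nu^3)$ distinct clauses, choose the smallest $r\ge r_0$ with $\nu_r\ge\nu$. In passing from $r-1$ to $r$, each of $\omega$ and $\log_2Q$ grows by a factor of at most two. Hence $\nu_{r-1}<\nu$ and (7) yield

$$m\omega\log_2Q\le4\nu/c_0.\tag{10}$$

As $\omega/\ln r\to\infty$, this implies $\ln r+\ln Q=o(\nu)$. So the instance is constructed in time $2^{o(\nu)}$, and $L=2^{o(\nu)}$. An algorithm with running time $L^{O(1)}Q^{cm\omega}$ would decide 3-SAT in time $2^{(4c/c_0+o(1))\nu}$. For $c:=c_0\delta_0/5$, this contradicts ETH. Statement 2 follows in both cases.

In case (E) with $m=1$, we have $M=2$, and (10) gives $r=O(\nu\ln\nu)$. The reduction then runs in polynomial time, which proves statement 3. □

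The construction also gives an unconditional lower bound, and it shows why our structural assumptions are needed.

***Remark 4.1*** Omit the constraints $g\le0$. The $2^{\nu_r}$ terminal states which encode truth assignments as in Step 3 lie in $\mathcal R$ and satisfy the constraints for the parameter $\tau$. By Lemma 4.1, the midpoint of any two of them violates the constraints for the parameter $\tau'$. By (7), covering these states by convex sets of $\tau'$-feasible terminal states requires at least $Q^{c_0m\omega}$ sets. No complexity hypothesis is needed for this statement.

***Remark 4.2*** Affinity of the complementarity functions cannot be weakened to smoothness. Take case (R) with $\kappa=1+\theta^{1/4}$, so that $Q\ge\theta^{-1/4}$. Write $y_j=(v_j,w_j)$, and replace the pairs with $j<k$ by

$$G_j(z):=v_jw_j-\theta(z_0/\rho)^2,\qquad H_j(z):=1/2.$$

These functions satisfy the normalization on $\mathcal R$. The zero control and the point from Step 3 are now feasible for (OCTCC) itself. At a $\theta^2$-feasible point with $\mu\ge1/2$, we have $v_jw_j/\mu^2\le\theta+8\theta^2\le\tau''$, so Step 4 still applies. Thus Task$(0,\theta^2)$ decides satisfiability, and Step 5 excludes the running time $L^{O(1)}\theta^{-cm\omega/4}$ under ETH. For quadratic $G_j$, there is then no algorithm polynomial in $L$ and the reciprocal relaxation parameter, even for $m=1$.

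***Remark 4.3*** Some restriction on $\mathbf A$ is necessary as well. For $m=1$ and even $n$, replace the integrator chain by $n/2$ planar rotations with angular frequencies $2\pi i$, $i=1,\dots,n/2$. Let the input act on the first coordinate of each plane with gain $1/(8\sqrt n)$. Orthogonality of the trigonometric functions gives $s_1=s_n=1/(8\sqrt{2n})$. Rounding the frequencies to rationals with $O(\ln n)$ bits preserves these values up to a factor of two. For large $n$, Steps 2–4 in case (E) now apply with the largest $\theta=2^{-8r}\le n^{-32}$. Hence, without the bound on $\|\mathbf A\|$, Task$(0,\theta)$ is NP-hard even when $1/\theta$ is polynomial in $n$.

## 5 Conclusions

For convex costs, normalized affine terminal complementarity constraints, bounded data, and a fixed number of inputs, Scholtes' relaxed problem can be solved globally, up to a constant factor in $\theta$, by a number of convex problems which is polynomial in $1/\theta$. A subpolynomial number suffices to generate points which accumulate strongly at global minimizers of (OCTCC). Both counts are independent of the state dimension and of the number of complementarity constraints. Under ETH, the order of both exponents is optimal already for linear-quadratic problems governed by integrator chains.

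The constants in Theorem 3.2 have not been optimized, and we make no claim about the practical performance of Algorithm 2. Algorithm 1 is a standard method, so Theorem 3.1 applies to it as it stands. The best constants in the exponents, the sharpness of the dissipative bounds, and the case of nonlinear dynamics remain open.

## References

1. Alon, N., Lee, T., Shraibman, A., Vempala, S.: The approximate rank of a matrix and its algorithmic applications. In: Proc. 45th ACM Symposium on Theory of Computing, pp. 675–684 (2013)
2. Antoulas, A.C., Sorensen, D.C., Zhou, Y.: On the decay rate of Hankel singular values and related issues. Syst. Control Lett. **46**, 323–342 (2002)
3. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
4. Bard, J.F., Moore, J.T.: A branch and bound algorithm for the bilevel programming problem. SIAM J. Sci. Stat. Comput. **11**, 281–292 (1990)
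5. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023 (2020)
6. Benita, F., Mehlitz, P.: Optimal control problems with terminal complementarity constraints. SIAM J. Optim. **28**, 3079–3104 (2018)
7. Benita, F., Mehlitz, P.: Solving optimal control problems with terminal complementarity constraints via Scholtes' relaxation scheme. Comput. Optim. Appl. **72**, 413–430 (2019)
8. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466 (2013)
9. Hoheisel, T., Kanzow, C., Schwartz, A.: Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. Math. Program. **137**, 257–288 (2013)
10. Hu, J., Mitchell, J.E., Pang, J.-S., Bennett, K.P., Kunapuli, G.: On the global solution of linear programs with linear complementarity constraints. SIAM J. Optim. **19**, 445–471 (2008)
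11. Hu, Z., Liu, X., Zeng, S., Zhang, J.: Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888 (2026)
12. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
13. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. **53**, 276–295 (2015)
14. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
15. Lämmel, S., Shikhman, V.: On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383 (2025)
16. Luo, J., Chen, X.: An optimal control problem with terminal stochastic linear complementarity constraints. arXiv:2208.07516 (2022)
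17. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
18. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of Web sources. In: Proc. 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
19. Penzl, T.: Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. Syst. Control Lett. **40**, 139–144 (2000)
20. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **11**, 918–936 (2001)
21. Yu, B., Mitchell, J.E., Pang, J.-S.: Solving linear programs with complementarity constraints using branch-and-cut. Math. Program. Comput. **11**, 267–310 (2019)
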